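# A Two-Branch Proof that Decentralized Observation with XOR Fusion is Undecidable

Claude

*Autonomous unpublished manuscript*

**Abstract.** Two agents partially observe a finite-state plant, and each sends one bit to a memoryless fusion center. Yin proved, by a reduction from the Thue word problem, that it is undecidable whether the bits can be chosen so that their exclusive-or (XOR) indicates membership in a given regular language. We give a simpler proof of this theorem, which assumes only the undecidability of the halting problem. Our plant has two branches: one copies a word, and the other feeds it to the finite control of a queue machine. If the machine halts, the branches contain two strings that neither agent can tell apart. If it does not halt, the agents only have to 2-color a forest. The same argument covers every fusion rule whose table contains XOR as a subtable. It also gives the undecidability of decentralized control, diagnosis, and prognosis under XOR fusion.

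## I. Introduction

### A. Background

In a decentralized discrete-event system, several agents watch one plant without communicating with each other. Each agent turns its observation into a symbol from a finite alphabet $\Delta$, and a fusion rule $F$ turns these symbols into a binary verdict. The basic design question is whether the agents can make the verdict correct on every execution. This *decentralized observation problem* underlies both decentralized supervisory control and decentralized fault diagnosis [8].

### B. Existing Results and Open Challenges

For conjunctive and disjunctive fusion, solvability is characterized by decidable coobservability conditions [9], [12]. When the agents may transmit their entire observations, the relevant condition is joint observability. Tripakis proved this condition undecidable by using Post's correspondence problem [10].

Yin [11] showed that undecidability already occurs with two agents, one-bit messages, and XOR fusion. That proof turns a Thue system with $m$ rules into a plant with an identity branch, $m$ rewrite branches, and a marked branch. Any solution induces a valuation that is constant on Thue equivalence classes and separates two given words. The conclusion then follows from the undecidability of the word problem [7]. That theorem in turn requires encoding a machine by rewriting rules and proving that backward use of the rules is harmless.

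Related results concern infinite graphs presented by automata. Köcher [4] proved that 2-colorability of automatic graphs is undecidable. Barceló, Figueira, and Morvan [1], [2] treated regular and finite colorability by means of reversible Turing machines. Cuvelier and Morvan [3] obtained a dichotomy for homomorphism problems. Deriving the XOR theorem from these results would only move the work elsewhere, so we ask:

> *Can the XOR theorem be obtained directly from halting, without a word problem and without reversible computation?*

### C. Main Result

We give such a proof. The plant consists of the state diagram of a queue machine and a copying loop. Agent 1 sees what is read, and agent 2 sees what is written. The two reductions compare as follows.

| | Proof in [11] | This proof |
|---|---|---|
| Result assumed | Undecidability of the Thue word problem | Undecidability of halting |
| Branches | $m+2$, of three kinds | Two |
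| Unobservable events | $m+2$ | None |
| Unsolvable case | Propagate a valuation along a derivation | Exhibit two indistinguishable strings |
| Solvable case | Check the indicator of a congruence class on each kind of branch | 2-color a forest |

Several ingredients come from earlier work. The two copies of the alphabet, the end marker, and the copying branch are those of [11]. Indistinguishable strings are the obstruction used in [10]. Equating everything removed from a word with everything appended to it goes back to Post [6]. The link between coloring a graph and separating its edges from the identity relation appears in [1, Theorem 3.1].

The closest construction is in [2]. Its edges advance a list of configurations and prepend an initial one, much as our map $h$ does. There, reversibility is used to obtain a coloring by regular languages.

Our contribution is the observation that the input-output map of *any* non-halting queue machine already has an acyclic graph. This holds on all words, including those that encode no computation. Since local decision maps may be arbitrary functions, acyclicity suffices.

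### D. Organization

Section II states the problem and the theorem, and Section III recalls queue machines. Section IV builds the plant, and Section V proves the theorem. Section VI treats control, diagnosis, and prognosis. Section VII concludes.

## II. Decentralized Observation Problem

We write $\varepsilon$ for the empty string, $x\preceq y$ when $x$ is a prefix of $y$, and $\mathrm{Pref}(L)$ for the set of prefixes of strings in $L$. The symbol $\oplus$ denotes addition modulo 2.

A plant is a deterministic finite automaton $G$ over an event set $\Sigma$, with a partial transition function. Its language $\mathcal L(G)$ consists of the strings that can be executed from the initial state. Agent $i\in\{1,2\}$ observes the events in $\Sigma_{o,i}\subseteq\Sigma$, and the projection $P_i$ erases all other events.

**Problem 1 (Decentralized Observation).** The input is a plant $G$, sets $\Sigma_{o,1}$ and $\Sigma_{o,2}$, a regular language $K\subseteq\mathcal L(G)$, a finite alphabet $\Delta$, and a rule $F:\Delta\times\Delta\to\{0,1\}$. Decide whether there are maps $S_i:P_i(\mathcal L(G))\to\Delta$ such that, for every $s\in\mathcal L(G)$,

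$$
s\in K\iff F\big(S_1(P_1(s)),S_2(P_2(s))\big)=1. \tag{1}
$$

As in [11], the maps $S_i$ need not be finite-state or computable.

**Theorem 1 (Yin [11]).** *Problem 1 is undecidable, even when $\Delta=\{0,1\}$ and $F=\oplus$ are fixed.*

## III. Queue Halting Problem

A *queue machine* $M=(R,\Gamma,\delta,r_0,w)$ has a finite state set $R$, a finite alphabet $\Gamma$, and a total transition function $\delta:R\times\Gamma\to R\times\Gamma^*$. It starts in state $r_0$ with the nonempty word $w$ in its queue. In state $r$, a step removes the first letter $a$ of the queue, appends $v$, and enters state $r'$, where $\delta(r,a)=(r',v)$. The machine *halts* if the queue is empty after some step.

**Problem 2 (Queue Halting).** Given a queue machine, decide whether it halts.

It is a textbook fact that a queue can simulate a Turing tape [5]. We include the simulation to fit our conventions.

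**Lemma 1.** *Problem 2 is undecidable.*

*Proof.* Let $T$ be a deterministic Turing machine started on a blank two-way infinite tape. Let $A$ be its set of cell contents: a tape symbol, together with the state of $T$ if the head is on that cell. Write $\square$ for a blank cell without the head, and $c_0$ for the initial head cell. Until $T$ enters its halting state, a cell $b$ with neighbors $a$ and $c$ becomes $\varphi(a,b,c)$, for a table $\varphi:A^3\to A$ computable from $T$.

Take $\Gamma=A\cup\{\dashv\}$, $R=A^2\cup\{\mathsf{stop}\}$, $r_0=(\square,\square)$, and $w=c_0{\dashv}$. Put

$$
\begin{aligned}
\delta((a,b),c)&=\big((b,c),\ \varphi(a,b,c)\big) &&\text{if } c\in A \text{ does not carry the halting state},\\
\delta((a,b),\dashv)&=\big(r_0,\ \varphi(a,b,\square)\,\varphi(b,\square,\square)\,{\dashv}\big),
\end{aligned}
$$

and let $\delta$ take the value $(\mathsf{stop},\varepsilon)$ in all other cases.

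While $T$ runs, each pass through the queue advances the stored tape by one step and widens it by one cell at each end. The marker $\dashv$ is in the queue after every step of such a pass. If $T$ halts, the next pass enters $\mathsf{stop}$, and the queue empties. Hence the queue machine halts if and only if $T$ does. ∎

## IV. Construction of the Decentralized Observation Problem

Fix a queue machine $M$. Its finite control can be fed any word $x=a_1\cdots a_n\in\Gamma^*$, whether or not the queue would supply that word. Define $r_j$ and $v_j$ by $\delta(r_{j-1},a_j)=(r_j,v_j)$, and put

$$
h(x)=w\,v_1\cdots v_n .
$$

Extending the input extends the output, so

$$
x\preceq y\ \Longrightarrow\ h(x)\preceq h(y). \tag{2}
$$

Now consider the actual run of $M$. If it lasts at least $t$ steps, let $x_t$ be the word formed by the first $t$ letters removed, and let $y_t$ be the queue after these steps. The letters that have entered the queue are those already removed, followed by those still waiting:

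$$
h(x_t)=x_t\,y_t. \tag{3}
$$

### A. Event Set and Projections

Let $\bar\Gamma$ be a disjoint copy of $\Gamma$, let $\bar x$ denote the copy of a word $x$, and let $\#$ be a new event. Set

$$
\Sigma=\Gamma\cup\bar\Gamma\cup\{\#\},\qquad
\Sigma_{o,1}=\Gamma\cup\{\#\},\qquad
\Sigma_{o,2}=\bar\Gamma\cup\{\#\}.
$$

### B. Plant Construction

For each $x=a_1\cdots a_n\in\Gamma^*$, define

$$
\mathrm{copy}(x)=a_1\bar a_1\cdots a_n\bar a_n\#,\qquad
\mathrm{feed}(x)=\bar w\,a_1\bar v_1\cdots a_n\bar v_n\#.
$$

**1) Copy branch.** Let $N=\{\mathrm{copy}(x):x\in\Gamma^*\}$. This is the regular language $\{a\bar a:a\in\Gamma\}^*\#$.

**2) Machine branch.** Let $K=\{\mathrm{feed}(x):x\in\Gamma^*\}$. An automaton for $K$ is obtained from the state diagram of $M$. Replace each transition $\delta(r,a)=(r',v)$ by a path from $r$ to $r'$ spelling $a\bar v$. Add an initial path spelling $\bar w$ into $r_0$, and a $\#$-transition from every state of $R$ to a final state.

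Let $G$ be a deterministic automaton with

$$
\mathcal L(G)=\mathrm{Pref}(N\cup K),
$$

and take $K$ as the specification. Both are computable from $M$. The languages $N$ and $K$ are disjoint, because every string of $K$ begins with a barred letter and no string of $N$ does. The following table lists every requirement imposed by (1).

| String of $\mathcal L(G)$ | Agent 1 sees | Agent 2 sees | Required verdict |
|---|---|---|---|
| $\mathrm{copy}(x)$ | $x\#$ | $\bar x\#$ | 0 |
| $\mathrm{feed}(x)$ | $x\#$ | $\overline{h(x)}\#$ | 1 |
| any other | no $\#$ | no $\#$ | 0 |

### C. Intuition of the Construction

The agents must distinguish the machine from a device that merely copies. A machine that empties its queue has written exactly what it has read, so it looks like the copier. If the queue never empties, writing stays ahead of reading. Each application of $h$ then lengthens the prefix on which a word agrees with the true run, so iteration can never return to its starting point.

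## V. Detailed Proof of Undecidability

**Theorem 2 (Correctness of the Reduction).** *The constructed instance has a solution with $\Delta=\{0,1\}$ and $F=\oplus$ if and only if $M$ does not halt.*

### (1) Necessity: if $M$ halts, there is no solution

Suppose that $y_t=\varepsilon$. By (3), $h(x_t)=x_t$. Thus $\mathrm{copy}(x_t)$ and $\mathrm{feed}(x_t)$ look the same to each agent, but they require different verdicts.

### (2) Sufficiency: if $M$ does not halt, there is a solution

Now every $y_t$ is nonempty, and its first letter is the next one removed. So (3) gives $x_{t+1}\preceq h(x_t)$. It follows that

$$
x_t\preceq h^t(x)\qquad\text{for all }x\in\Gamma^*\text{ and }t\ge0 .
$$

Indeed, $x_0=\varepsilon$, and (2) gives the induction step $x_{t+1}\preceq h(x_t)\preceq h^{t+1}(x)$. In particular $|h^t(x)|\ge t$, so $h$ maps no nonempty finite set into itself.

Form the undirected multigraph on $\Gamma^*$ that has, for each word $x$, one edge $e_x$ joining $x$ to $h(x)$. Suppose that it has a cycle with $k\ge1$ vertices. The $k$ edges $e_x$ of this cycle have $k$ distinct indices $x$, all on the cycle. Hence every vertex $x$ of the cycle has its edge $e_x$ on the cycle, and $h$ maps these $k$ vertices into themselves. This is impossible.

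The graph is therefore a forest. Choose a root in each tree, and let $C(x)\in\{0,1\}$ be the parity of the distance from $x$ to its root. Then $C(x)\ne C(h(x))$ for all $x$. Define

$$
S_1(x\#)=S_2(\bar x\#)=C(x), \tag{4}
$$

and let both maps be $0$ on all other observations. The three rows of the table receive the verdicts

$$
C(x)\oplus C(x)=0,\qquad C(x)\oplus C(h(x))=1,\qquad 0\oplus0=0,
$$

as required. This proves Theorem 2, and Theorem 1 follows by Lemma 1. ∎

**Remark 1 (Other fusion rules).** The necessity argument does not depend on $\Delta$ or $F$. The same reduction therefore shows that solvability is undecidable in each of the following settings, since each admits the solution (4) after renaming symbols.

1. The pair $(\Delta,F)$ is fixed, and there are $p_0,p_1,q_0,q_1\in\Delta$ with $F(p_i,q_j)=i\oplus j$ for all $i,j\in\{0,1\}$.
2. The alphabet $\Delta$ is fixed, $|\Delta|\ge2$, and $F$ is chosen together with the local maps.
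3. The agents transmit their entire observations and $F$ may be chosen freely, as in [10].

The instances of [11] do not give the last two statements. Their specification is a single string, so conjunction solves them whenever no other plant string has the same pair of observations. That condition is decidable.

## VI. Undecidability in Decentralized Control, Diagnosis, and Prognosis

The further undecidability results of [11] follow from the same two branches. Call $S_1(P_1(s))\oplus S_2(P_2(s))$ the *verdict* on $s$. Each problem below asks whether there are binary local maps with the stated property.

- **Control.** The closed-loop language equals a given regular specification. It suffices to treat one jointly controllable event $\sigma_c$, enabled exactly when the verdict is 1, with all other events uncontrollable.
- **Diagnosis.** The verdict is 0 on every string without the fault event $\sigma_F$. For some $n$, it is 1 on every string in which at least $n$ events follow $\sigma_F$.
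- **Prognosis.** Every string ending in $\sigma_F$ has a fault-free prefix with verdict 1. Whenever a string has verdict 1, all its sufficiently long extensions in the plant contain $\sigma_F$.

**Theorem 3 (Yin [11]).** *With two agents, binary decisions, and XOR fusion, all three problems are undecidable.*

*Proof.* We reduce from Problem 2. If $M$ halts, let $s\in K$ and $s'\in N$ be the indistinguishable strings found in Section V. Otherwise, let $C$ be the coloring constructed there.

### A. Supervisory Control

Take the plant language $\mathrm{Pref}((N\cup K)\sigma_c)$ and the specification $\mathrm{Pref}(N\cup K\sigma_c)$, with $\sigma_c$ unobservable. The specification is achieved exactly when the verdict is 1 on $K$ and 0 on $N$. If $M$ halts, the pair $s,s'$ rules this out. Otherwise, (4) achieves it.

### B. Fault Diagnosis

Take the plant language $\mathrm{Pref}(N\tau^*\cup K\sigma_F\tau^*)$, where both agents observe the new event $\tau$ and neither observes $\sigma_F$.

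If $M$ halts, then $s\sigma_F\tau^n$ and $s'\tau^n$ are indistinguishable for every $n$, so diagnosis is impossible. Otherwise, let the agents output $C(x)$ on $x\#\tau^k$ and $\bar x\#\tau^k$, respectively, for $k\ge1$, and output 0 elsewhere. The verdict is then 1 exactly on $K\sigma_F\tau\tau^*$, so diagnosis succeeds with $n=1$.

### C. Fault Prognosis

Use the plant of the diagnosis case. If $M$ does not halt, use (4), with output 0 on all other observations. The verdict is 1 exactly on $K\cup K\sigma_F$, which meets both requirements.

If $M$ halts, the fault in $s\sigma_F$ forces verdict 1 on some prefix of $s=\mathrm{feed}(x_t)$. A proper prefix of $s$ is also a prefix of $\mathrm{feed}(x_tz)$ for every $z\in\Gamma^*$. It has arbitrarily long fault-free extensions, so its verdict must be 0. The string $s$ itself has the same verdict as $s'$. That verdict must also be 0, because every $s'\tau^n$ is fault-free. Hence prognosis is impossible. ∎

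## VII. Conclusion

The undecidability of decentralized observation with XOR fusion comes down to one property of queue machines. The input-output map has a fixed point if the machine halts, and its graph is a forest if it does not. A fixed point defeats every fusion rule, while on a forest one bit per agent and XOR suffice. Like the proof in [11], ours concerns unrestricted local maps, and it makes no claim about the existence of finite-state ones.

## References

[1] P. Barceló, D. Figueira, and R. Morvan, "Separating automatic relations," in *Proc. MFCS*, 2023. arXiv:2305.08727.

[2] P. Barceló, D. Figueira, and R. Morvan, "Undecidability of colorability for automatic graphs and its consequences for separability problems," arXiv:2612.50703.

[3] A. Cuvelier and R. Morvan, "A dichotomy theorem for homomorphism problems on automatic structures," arXiv:2602.18238, 2026.

[4] C. Köcher, unpublished thesis, 2014, Proposition 6.5, as cited in [1]–[3].

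[5] Z. Manna, *Mathematical Theory of Computation*. McGraw-Hill, 1974.

[6] E. L. Post, "A variant of a recursively unsolvable problem," *Bull. Amer. Math. Soc.*, vol. 52, pp. 264–268, 1946.

[7] E. L. Post, "Recursive unsolvability of a problem of Thue," *J. Symbolic Logic*, vol. 12, no. 1, pp. 1–11, 1947.

[8] K. Ritsuka and K. Rudie, "Equivalence of decentralized observation, diagnosis, and control problems in discrete-event systems," arXiv:2204.10792, 2022.

[9] K. Rudie and J. C. Willems, "The computational complexity of decentralized discrete-event control problems," *IEEE Trans. Autom. Control*, vol. 40, no. 7, 1995.

[10] S. Tripakis, "Undecidable problems of decentralized observation and control on regular languages," *Inform. Process. Lett.*, vol. 90, no. 1, pp. 21–28, 2004.

[11] X. Yin, "Decentralized decision-making for finite-state systems over finite alphabets is undecidable," arXiv:2606.18126, 2026.

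[12] T.-S. Yoo and S. Lafortune, "A general architecture for decentralized supervisory control of discrete-event systems," *Discrete Event Dyn. Syst.*, vol. 12, no. 3, pp. 335–377, 2002.
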